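# Instance-Optimal Sample Complexity of Exact Gibbs Sampling from Noisy Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many noisy observations are needed to select one of $n$ arms with probability *exactly* $p_i\propto e^{\lambda\mu_i}$ when the mean rewards $\mu_i$ are unknown. Let $\ell_i=\ln\frac1{\min(p_i,1-p_i)}$. For Gaussian rewards, we give an algorithm that pulls arm $i$ an expected $O(1+\lambda^2/\ell_i)$ times. A matching lower bound shows that this is optimal up to a universal constant for every instance, every arm and every $\lambda$, even against algorithms designed for that instance. For bounded rewards the cost is $O(1+\lambda+\lambda^2/\ell_i)$, which is optimal in the same sense on Bernoulli instances with means in $[1/4,3/4]$ when $\lambda\ge48\ln n$. We then treat Gibbs distributions over any finite set of outcomes with linear energies. In both reward models, and on every instance with a unique best outcome, the optimal cost is $(T^*+o(1))\lambda$ as $\lambda\to\infty$, where $T^*$ is the value of an explicit convex program. This also gives the sharp cost of sampling Plackett-Luce rankings.

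## 1 Introduction

We study a learner that can pull $n$ arms with unknown mean rewards and must output a draw from the softmax, or Gibbs, distribution of those means. The task arises when a Boltzmann policy is run from Monte Carlo rollouts, and when a Gibbs update is computed from minibatches. Plugging in empirical means gives a biased draw. In mechanism design even a small bias can destroy incentive compatibility. This led Dughmi et al. (2017) to ask for an *exact* draw, which they obtain with $O(\lambda^4n^2\log(\lambda n))$ expected pulls.

A worst-case guarantee of this kind leaves two questions open. (1) Which instances are easy, and how should the pulls be divided among the arms? (2) Can one algorithm attain the best possible cost on all instances at once? In best-arm identification, such questions are answered by eliminating arms that look weak. An exact sampler cannot simply do this, since any chance of a mistaken elimination changes the output distribution.

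We answer both questions. Our contributions are as follows.

**(1)** We give an exact sampler whose expected cost on arm $i$ is governed by $\lambda^2/\ell_i$, with no additional logarithmic factors (Alg. 2, Thm. 1). Elimination is used only to decide how accurately each arm is measured, so its mistakes affect only the running time.

**(2)** We prove a lower bound for each arm separately (Thm. 2). It matches the upper bound on all Gaussian instances, and on Bernoulli instances with means in $[1/4,3/4]$ when $\lambda\ge48\ln n$. It involves no averaging over relabellings of the arms.

**(3)** We find the exact leading constant of the optimal cost as $\lambda\to\infty$, for Gibbs distributions over any finite set of outcomes, such as subsets, paths or matchings (Thms. 3 and 4). This holds for Gaussian rewards and for arbitrary distributions on $[0,1]$. It extends to top-$m$ Plackett-Luce rankings (Cor. 5).

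To our knowledge, these are the first instance-optimal guarantees for the problem. Appendix A discusses related work, and Appendices B–D contain the complete proofs.

## 2 Problem Setup

**Notation.** We write $[n]=\{1,\dots,n\}$ and $u_+=\max(u,0)$. For a vector $U$, we let $U_{-i}=\sum_{j\ne i}U_j$. An *$\alpha$-coin* is a source of independent Bernoulli($\alpha$) variables.

An instance $\nu=(\nu_1,\dots,\nu_n)$, with $n\ge2$, consists of reward distributions with means $\mu_1,\dots,\mu_n$. In each round the learner either stops with an output, or pulls an arm $i$ and sees an independent draw from $\nu_i$. Internal randomness and arithmetic are free. We consider two models.

1. **Gaussian rewards:** $\nu_i=\mathcal N(\mu_i,1)$ with $\mu_i\in\mathbb R$. Here we set $\kappa=1$.
2. **Bounded rewards:** $\nu_i$ is any distribution on $[0,1]$. Here we set $\kappa=1+\lambda$.

The learner knows the inverse temperature $\lambda>0$ and prior weights $\pi_i>0$, which equal $1$ unless stated otherwise. Define
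$$w_i=\pi_ie^{\lambda\mu_i},\qquad p_i=\frac{w_i}{\sum_jw_j},\qquad \ell_i=\ln\frac1{\min(p_i,1-p_i)}\ \ge\ \ln2 .$$

**Definition (Exact sampler).** An algorithm is an *exact sampler* if, on every instance of the model, it stops almost surely and its output has distribution $p$.

We write $N_i$ for the number of pulls of arm $i$, and $N=\sum_iN_i$. Our aim is one exact sampler whose expected cost on each instance is comparable to that of the best exact sampler for that instance.

## 3 Instance-dependent sample complexity of exact sampling

### 3.1 Prelude: A random map that preserves $p$

**Main idea.** We construct a random map $\Phi:[n]\to[n]$ such that $\Phi(I)\sim p$ whenever $I\sim p$ is independent of $\Phi$. This holds however coarsely the arms are measured. Accuracy determines only how soon a composition of such maps becomes constant, at which point its value is an exact sample.

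Fix $\eta=10^{-5}$. Accuracy is described by a *level* $s\ge1$, with higher levels coarser and cheaper.

**Score$(i,s)$ subroutine.** Let $M=\lceil\lambda^2/(\eta s)\rceil$ and $v=\lambda^2/M$. Return the following pair $(W,V)$.

- *Gaussian rewards.* Let $\bar X$ be the average of $M$ pulls of arm $i$. Set $W=\pi_ie^{\lambda\bar X-v/2}$ and $V=e^vW$.
- *Bounded rewards.* Turn each reward $X$ into a Bernoulli($X$) flip. Let $H$ be the number of heads in Poisson($M$) pulls, and $H'$ the number in a further Poisson($\lambda$) pulls. With $r=1+\lambda/M$, set $W=\pi_ir^H$ and $V=\pi_ir^{H+H'}$.

In both cases $W$ is an unbiased estimate of $w_i$, and $V\ge W$ has the size-biased law of $W$ (Lem. 6).

**Map$(s_1,\dots,s_n)$ subroutine.** Independently for each $i$, draw $(W_i,V_i)$ from Score$(i,s_i)$ and draw $\xi_i\sim\mathrm{Exp}(1)$. Let $W^{(i)}$ be the vector $W$ with its $i$th entry replaced by $V_i$. Return the map
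$$\Phi(i)=\arg\min_j\ \xi_j/W^{(i)}_j .$$

### 3.2 An algorithm that adapts to the instance

**Algorithm description.** The ideal levels are $s_i\approx\ell_i$, which are unknown. Calibrate finds them in phases, doubling the sample size each time. An arm retires once its estimated weight is far below, or far above, the total estimated weight of the other arms. Retired arms still count towards this total, because many light arms can together outweigh a heavy one.

> **Algorithm 1: Calibrate**
>
> Let $\bar s$ be the least element of $\{1,2,4,\dots\}$ with $\bar s\ge\lambda^2/\kappa$. Initially all arms are active. For each level $s=\bar s,\bar s/2,\dots,1$:
>
> 1. For each active arm $i$, set $U_i$ to the first output of a new call to Score$(i,s)$.
> 2. Call an active arm $i$ *light* if $U_i\le e^{-s}U_{-i}$, and *heavy* if $U_{-i}\le e^{-s}U_i$. Mark all light and heavy arms. If $s=1$, mark all active arms.
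> 3. Retire each marked arm $i$. Set $s_i=s$, and overwrite $U_i$ with the first output of another new call to Score$(i,s)$.
>
> Output $(s_1,\dots,s_n)$.

The new call in Step 3 removes the bias caused by the decision to retire.

> **Algorithm 2: Calibrate-and-Couple**
>
> For $t=1,2,\dots$, run the following block with fresh samples:
>
> 1. Obtain $(s_1,\dots,s_n)$ from Calibrate.
> 2. Draw $\Phi$ and $\Phi'$ by two calls to Map$(s_1,\dots,s_n)$. Set $\Psi_t=\Phi'\circ\Phi$.
> 3. If $\Psi_t$ is constant, stop and output the value of $\Psi_1\circ\cdots\circ\Psi_t$.

**Theorem 1 (Correctness and sample complexity).** *In both reward models, for every $\lambda>0$ and all prior weights, Algorithm 2 is an exact sampler. There is a universal constant $C$ such that, on every instance and for every arm $i$,*
$$\mathbb E[N_i]\le C\Big(\kappa+\frac{\lambda^2}{\ell_i}\Big).$$

**Remark 1.** An arm with gap $\Delta_i=\max_j\mu_j-\mu_i>0$ has $\ell_i\ge\lambda\Delta_i$, so it costs $O(\kappa+\lambda/\Delta_i)$. On a fixed instance with a unique best arm, the total cost is therefore $O(\lambda)$ as $\lambda\to\infty$. Also, at most $\sqrt n$ arms have $\ell_i\le\frac12\ln n$. Hence the total never exceeds $O(n\kappa+n\lambda^2/\log n)$, which improves on the bound of Dughmi et al. even in the worst case.

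**Proof sketch.** The proof rests on three claims.

**Claim 1:** Every $\Psi_t$ preserves $p$ (Lem. 7).

**Claim 2:** If $s_i\le100\ell_i$ for all $i$, then $\Psi_t$ is constant with probability at least $1/2$ (Lem. 8).

**Claim 3:** Calibrate meets this condition with probability at least $1/2$, and $\mathbb E[1/s_i]\le1/\bar s+40/\ell_i$ (Lems. 11 and 12).

No union-bound factor in $n$ appears, because the error probability of arm $i$ is charged to $p_i$ and these sum to one. Appendix B gives the details. $\square$

## 4 Instance-dependent lower bounds

**Theorem 2 (Lower bound for each arm).** *Every exact sampler satisfies the following for every arm $i$.*

*(a) With Gaussian rewards, for every instance, every $\lambda>0$ and all prior weights,*
$$\mathbb E[N_i]\ge\max\Big(1,\frac{\lambda^2}{13\,\ell_i}\Big).$$

*(b) With bounded rewards and $\lambda\ge48\ln n$, on every Bernoulli instance with $\mu\in[1/4,3/4]^n$,*
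$$\mathbb E[N_i]\ge c\Big(\kappa+\frac{\lambda^2}{\ell_i}\Big),$$
*where $c>0$ is a universal constant.*

**Remark 2.** The sampler in Thm. 2 may be tailored to the instance, and may pull the other arms arbitrarily often. It still cannot improve on Algorithm 2 on arm $i$ by more than a constant factor.

**Proof sketch.** Moving $\mu_i$ by $5\ell_i/\lambda$ changes the output law by at least $\ell_i$ in relative entropy. Each pull of arm $i$ contributes only $O(\ell_i^2/\lambda^2)$, and the other arms contribute nothing. See Appendix C. $\square$

## 5 The low-temperature problem with structured outcomes

Now let $\mathcal Z$ be a finite set of at least two outcomes, with known feature vectors $f_z\in\mathbb R^n$. The learner still pulls individual arms, but must output $z\in\mathcal Z$ with probability exactly
$$p_z\propto\exp(\lambda\langle\mu,f_z\rangle).$$
Unit vectors recover the earlier problem. Incidence vectors give distributions over subsets, paths or matchings.

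In this section $\mathcal Z$ and $\nu$ are fixed, $\lambda\to\infty$, and asymptotic notation may depend on $\mathcal Z$ and $\nu$. We measure cost on instances for which $\langle\mu,f_z\rangle$ has a unique maximizer $z^*$. Exactness is still required on all instances.

### 5.1 Lower bound

Call $x\in(0,\infty)^n$ *feasible* if
$$\sum_ix_i\,\mathrm{KL}(\nu_i,\nu_i')\ \ge\ \langle\mu',f_z-f_{z^*}\rangle\tag{1}$$
for every $z\in\mathcal Z$ and every instance $\nu'$ of the model, where $\mu'$ is the mean vector of $\nu'$. Define
$$T^*(\nu)=\inf\{\|x\|_1:\ x\text{ is feasible}\}.$$

**Theorem 3 (Low-temperature lower bound).** *In both reward models, every family of exact samplers indexed by $\lambda$ satisfies $\liminf_{\lambda\to\infty}\mathbb E_\nu[N]/\lambda\ge T^*(\nu)$.*

**Remark 3.** For Gaussian rewards, optimizing over $\mu'$ turns (1) into
$$\sum_i\frac{(f_{z,i}-f_{z^*,i})^2}{x_i}\le2\Delta_z,\qquad\text{where }\Delta_z=\langle\mu,f_{z^*}-f_z\rangle .$$
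For example, softmax over two arms with gap $\Delta$ has $T^*=2/\Delta$. The corresponding program for *identifying* $z^*$ has squared gaps on the right.

### 5.2 Proposed algorithm: Test-and-Correct

**Main idea.** We guess an outcome $b$ and run a cheap test, outputting $b$ if it passes. The test passes with probability below $p_b$ on *every* instance. We can therefore restore exactness by a correction after a failed test. On the true instance the test nearly always passes, so the correction contributes only $o(\lambda)$ pulls.

**Algorithm description.** Let $k=\lceil\ln\lambda\rceil$ and $\varepsilon=1/k$. For $u\in\mathbb R$ and $x>0$, a *$(u,x)$-statistic* is a function of the form
$$g(y)=uy+\frac{u^2}{2x}\qquad\text{(Gaussian rewards)},$$
$$g(y)=\gamma-x-x\ln\frac{\gamma-uy}{x},\quad\gamma>u_+\qquad\text{(bounded rewards)}.$$

A *certificate* consists of an outcome $b$, an allocation $x\in(0,\infty)^n$, and an $(f_{z,i}-f_{b,i},x_i)$-statistic $g_{z,i}$ for each $z\ne b$ and each $i$. Its *drifts* are $D_z=\sum_i\mathbb E_{\nu_i}[g_{z,i}]$. It is *on the grid* if every $x_i$, and every parameter $\gamma-u_+$ in the bounded model, lies in $\{1/k,2/k,\dots,k\}$.

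The *test* of a certificate pulls each arm $i$ exactly $\lceil\lambda x_i\rceil$ times. It computes $G_z=\sum_i\bar g_{z,i}$, where $\bar g_{z,i}$ is the average of $g_{z,i}$ over the rewards of arm $i$. It passes if $G_z\le-\varepsilon$ for all $z\ne b$ and an independent $(1-3\varepsilon)$-coin lands heads.

Treating outcomes as arms, Algorithm 2 provides a *base sampler* on $\mathcal Z$ for any prior weights (Appendix D.2). If $k<4$ or $|\mathcal Z|e^{-\lambda\varepsilon}>\varepsilon$, we simply run the base sampler. Otherwise we proceed as follows.

> **Algorithm 3: Test-and-Correct**
>
> 1. Estimate the drifts of all grid certificates from $\lceil\sqrt\lambda\rceil$ pulls per arm. Among those whose estimated drifts are all at most $-3\varepsilon$, choose one minimizing $\|x\|_1$. If there is none, choose any grid certificate. Let $b$ be its outcome.
> 2. Run its test on fresh samples. If it passes, output $b$.
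> 3. Draw $Y$ from the base sampler with prior weight $\varepsilon$ on $b$ and $1$ elsewhere. If $Y=b$, output $b$.
> 4. Let $\alpha$ be the passing probability of the test, and let $\beta=(1-\varepsilon)p_b$. Repeatedly choose uniformly between a $(1-\beta)$-coin and a $(\beta-\alpha)$-coin, and flip the chosen coin, until a head appears. Output $Y$ if it came from the first coin, and $b$ otherwise.

The learner does not know $\alpha$ or $\beta$. It simulates the coins in Step 4 by fresh runs of the test and the base sampler (Lem. 15).

**Theorem 4 (Sharp low-temperature sample complexity).** *In both reward models, Algorithm 3 is an exact sampler for every $\lambda$. On every instance with a unique best outcome,*
$$\lim_{\lambda\to\infty}\frac{\mathbb E_\nu[N]}{\lambda}=T^*(\nu).$$

**Proof sketch.** An exponential moment bound gives $\alpha\le(1-\varepsilon)\beta$ on all instances, so Step 4 can be carried out. The statistics are dual solutions of (1), so the chosen test costs $(T^*+o(1))\lambda$. Step 3 costs $O(\lambda)$ and is reached with probability $o(1)$. Step 4 is rarer still. See Appendix D. $\square$

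### 5.3 Top-$m$ rankings

For $1\le m<n$, a top-$m$ Plackett-Luce ranking is obtained by drawing $m$ arms without replacement with weights $e^{\lambda\mu_i}$.

**Corollary 5.** *Suppose that, after relabelling, $\mu_1>\dots>\mu_m>\max_{j>m}\mu_j$. Let $T_m^*(\nu)$ be the value of $T^*(\nu)$ for $\mathcal Z=\prod_{t=1}^m\{t,\dots,n\}$ and $f_z=\sum_te_{z_t}$, where $e_j$ is the $j$th unit vector. In both models, every family of exact samplers of the top-$m$ ranking needs at least $(T_m^*(\nu)-o(1))\lambda$ expected pulls. A single algorithm attains $(T_m^*(\nu)+o(1))\lambda$ on all such instances.*

## 6 Conclusion and Future Work

With Gaussian rewards, the cost of an exact softmax draw is determined arm by arm, up to a universal constant. At low temperature, the leading constant is determined in both reward models and for all finite outcome sets.

Two questions remain. For bounded rewards, a finite-$\lambda$ characterization of *every* instance would have to account for small variances and for the range $\lambda\lesssim\ln n$, which Thm. 2(b) does not cover. Also, Algorithm 3 enumerates outcomes and certificates, and it would be useful to attain $T^*$ efficiently for large combinatorial families.

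## References

- C. Andrieu and G. Roberts. The pseudo-marginal approach for efficient Monte Carlo computations. *Annals of Statistics*, 2009.
- D. Ceperley and M. Dewing. The penalty method for random walks with uncertain energies. *Journal of Chemical Physics*, 1999.
- L. Chen, A. Gupta, J. Li, M. Qiao and R. Wang. Nearly optimal sampling algorithms for combinatorial pure exploration. *COLT*, 2017.
- Y. Chen and Z. Ghahramani. Scalable discrete sampling as a multi-armed bandit problem. *ICML*, 2016.
- S. Dughmi, J. Hartline, R. Kleinberg and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. *STOC*, 2017. arXiv:1703.04143.
- D. Fotakis, A. Kalavasis and C. Tzamos. Perfect sampling from pairwise comparisons. *NeurIPS*, 2022.
- A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.
- J. Honda and A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. *COLT*, 2010.
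- M. Huber. Nearly optimal Bernoulli factories for linear functions. *Combinatorics, Probability and Computing*, 2016.
- Z. Karnin, T. Koren and O. Somekh. Almost optimal exploration in multi-armed bandits. *ICML*, 2013.
- E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.
- M. Keane and G. O'Brien. A Bernoulli factory. *ACM TOMACS*, 1994.
- G. Morina, K. Łatuszyński, P. Nayar and A. Wendland. From the Bernoulli factory to a dice enterprise via perfect sampling of Markov chains. *Annals of Applied Probability*, 2022.
- Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Annals of Applied Probability*, 2005.
- R. Niazadeh, R. Paes Leme and J. Schneider. Combinatorial Bernoulli factories. *Bernoulli*, 2023.
- R. Paes Leme and R. Niazadeh. Combinatorial Bernoulli factories with polynomially many coins. arXiv:2611.17223, 2026.
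- J. Propp and D. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures & Algorithms*, 1996.
- A. Saha and A. Gopalan. From PAC to instance-optimal sample complexity in the Plackett-Luce model. arXiv:1903.00558, 2019.
- T. Stumpf-Fétizon and F. Gonçalves. Scalable Bernoulli factory MCMC for intractable marginalised posteriors. arXiv:2505.05438, version of 2026.
- R. Zhang and C. De Sa. Poisson-minibatching for Gibbs sampling with convergence rate guarantees. *NeurIPS*, 2019.

# Supplementary Material

## A Related Works

The closest work is that of Dughmi et al. (2017), who formulated the bounded-reward problem. Besides the polynomial bound quoted above, they give a sampler with cost $\lambda ne^{\lambda(1-\max_i\mu_i)}$. Step 4 of Algorithm 3 is an instance of their Bernoulli race. The problem belongs to the theory of Bernoulli factories (Keane and O'Brien, 1994; Nacu and Peres, 2005; Huber, 2016). Combinatorial factories (Niazadeh et al., 2023; Paes Leme and Niazadeh, 2026) match prescribed marginals, which is a different goal from matching a Gibbs law. Stumpf-Fétizon and Gonçalves (2026) obtain polynomial-cost exact acceptance decisions for MCMC. Chen and Ghahramani (2016) use bandit algorithms for discrete sampling, but allow a positive error.

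Markov chains that keep the right stationary law despite noisy energies go back to Ceperley and Dewing (1999) and to pseudo-marginal methods (Andrieu and Roberts, 2009). Our Gaussian score uses the penalty of the former. Our bounded score adapts the Poisson auxiliary variables of Zhang and De Sa (2019). The backward composition in Algorithm 2 is coupling from the past (Propp and Wilson, 1996). Morina et al. (2022) used it to build factories for rational functions, and Fotakis et al. (2022) accelerated it with a learning phase under comparison feedback.

Elimination in phases of geometrically increasing accuracy is standard in best-arm identification (Karnin et al., 2013). Saha and Gopalan (2019) combine it with estimates of the total Plackett-Luce weight of a set of items, as Calibrate also does. Our lower bounds use the change-of-measure inequality of Kaufmann et al. (2016). Program (1) is a counterpart of the allocation programs of Garivier and Kaufmann (2016) and Chen et al. (2017). The duality in Lem. 14 is a version of that of Honda and Takemura (2010).

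## B Appendix for Sec. 3

### B.1 Properties of Score and Map

**Lemma 6.** *Score$(i,s)$ uses at most $\kappa+\lambda^2/(\eta s)$ expected pulls. Its output satisfies $0<W\le V$ and:*

*(i) $\mathbb E[Wh(W)]=w_i\,\mathbb E[h(V)]$ for every measurable $h\ge0$;*

*(ii) $\mathbb E W=w_i$, $\ \mathbb E W^2\le w_i^2e^{\eta s}$, $\ \mathbb EV\le w_ie^{\eta s}$ and $\ \mathbb E[1/W]\le e^{\eta s}/w_i$.*

*Proof.* The cost and the ordering are immediate. Note that $v\le\eta s$.

For Gaussian rewards, $\ln(W/w_i)\sim\mathcal N(-v/2,v)$. Multiplying this density by $e^y$ gives the density of $\mathcal N(v/2,v)$, which is the law of $\ln(V/w_i)$. This proves (i). Also, $\mathbb E(W/w_i)^2=\mathbb E[w_i/W]=e^v$.

For bounded rewards, $H\sim\mathrm{Poisson}(M\mu_i)$ and $H+H'\sim\mathrm{Poisson}((M+\lambda)\mu_i)$. Hence $r^j\Pr(H=j)=e^{\lambda\mu_i}\Pr(H+H'=j)$, which proves (i). The identity $\mathbb E[y^H]=e^{M\mu_i(y-1)}$ gives $\mathbb E(W/w_i)^2=e^{v\mu_i}\le e^v$ and $\mathbb E[w_i/W]=e^{\lambda\mu_i(1-1/r)}\le e^v$.

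The claims about $\mathbb EW$ and $\mathbb EV$ follow from (i) with $h(y)=1$ and $h(y)=y$. $\square$

Multiplying all scores by a common constant changes no decision of the algorithm. For the rest of Appendix B we therefore normalize so that $w_i=p_i$.

**Lemma 7.** *For any levels and every $j$, we have $\sum_ip_i\Pr(\Phi(i)=j)=p_j$.*

*Proof.* Given the scores, $\Phi(i)=j$ with probability $W_j^{(i)}/\sum_lW_l^{(i)}$. By Lem. 6(i) and independence across arms,
$$p_i\Pr(\Phi(i)=j)=\mathbb E\Big[\frac{W_iW_j}{\sum_lW_l}\Big].$$
Summing over $i$ gives $\mathbb EW_j=p_j$. $\square$

**Lemma 8.** *Fix levels with $s_i\le100\ell_i$ for all $i$. Then $\Phi'\circ\Phi$ is constant with probability at least $1/2$.*

*Proof.* Let $\zeta=100\eta=10^{-3}$ and $d_i=e^{\zeta\ell_i}$, so that $e^{\eta s_i}\le d_i$. Let $J=\arg\min_j\xi_j/W_j$, and define $J'$ in the same way for $\Phi'$. Since $V_i\ge W_i$, we have $\Phi(J)=J$ and $\Phi(i)\in\{i,J\}$ for all $i$. In particular, every point in the image of $\Phi$ is fixed by $\Phi$.

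**Case 1:** Some arm, say arm 1, has $q:=1-p_1\le1/16$.

Then $d_1=q^{-\zeta}$, and $d_i=p_i^{-\zeta}$ for $i\ge2$. By Lem. 6 and independence, for $i\ge2$,
$$\Pr(J\ne1)\le\mathbb E\frac{W_{-1}}{W_1}\le\tfrac{16}{15}q^{1-\zeta},\qquad\Pr(\Phi(i)=i)\le\mathbb E\frac{V_i}{W_1}\le\tfrac{16}{15}p_i^{1-\zeta}q^{-\zeta}.$$
If $J=J'=1$ and no $i\ge2$ is fixed by both maps, then $\Phi'\circ\Phi\equiv1$. Since $\sum_{i\ge2}p_i^{2-2\zeta}\le q^{2-2\zeta}$, the failure probability is at most
$$\tfrac{32}{15}q^{1-\zeta}+\big(\tfrac{16}{15}\big)^2q^{2-4\zeta}\le\tfrac{32}{15}\cdot\tfrac18+\big(\tfrac{16}{15}\big)^2\cdot\tfrac1{16}<\tfrac12 .$$

**Case 2:** Every $p_i$ is less than $15/16$.

Then $\ell_i\le\ln y_i$, where $y_i=16/p_i$. Hence $p_i\ell_id_i^2\le16y_i^{-1/2}\ln y_i\le12$. Using $d_i-1\le\zeta\ell_id_i$, we get
$$B:=\sum_ip_i^2d_i(d_i-1)\le\zeta\sum_ip_i\cdot p_i\ell_id_i^2\le12\zeta .$$
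The sum $S=\sum_iW_i$ has mean $1$ and variance at most $B$, so $\Pr(S<1/2)\le4B$. Conditionally on scores with $S\ge1/2$,
$$\Pr(\Phi(i)=i)=\frac{V_i}{V_i+W_{-i}}\le2V_i,$$
$$\Pr(\Phi(i)=i,\ J\ne i)=\frac{V_i}{V_i+W_{-i}}-\frac{W_i}S\le2(V_i-W_i).$$
If $\Phi'\circ\Phi$ is not identically $J'$, then some $i$ satisfies $\Phi(i)=i$ and $\Phi'(i)=i\ne J'$. The two maps are independent. Allowing for $S<1/2$ in either map, the failure probability is at most
$$8B+\sum_i2p_id_i\cdot2p_i(d_i-1)=12B\le144\zeta<\tfrac12.\qquad\square$$

### B.2 Analysis of Calibrate

Let $L_i=\ln(1/p_i)$, so that $L_i\le\ell_i$. Let $U_j^s$ be the value of $U_j$ in Step 2 of level $s$, and let $t_j^s$ be the level at which that value was drawn. Thus $t_j^s=s$ if $j$ is active at level $s$, and $t_j^s=s_j$ otherwise.

The value $U_j^s$ comes either from Step 1 of level $s$ or from Step 3 of an earlier level. Whether a particular call supplies it is decided *before* that call is made. We may therefore apply Lem. 6 to each call conditionally on the past. For deterministic thresholds $\theta,\theta_j$ and any fixed $A\subseteq[n]$, this gives
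$$\mathbb EU_j^s=p_j,\qquad\mathbb E\Big[\frac{\mathbf 1(t_j^s\le\theta)}{U_j^s}\Big]\le\frac{e^{\eta\theta}}{p_j},\tag{2}$$
$$\mathbb E\Big[\Big(\sum_{j\in A}(U_j^s-p_j)\mathbf 1(t_j^s\le\theta_j)\Big)^2\Big]\le\sum_{j\in A}p_j^2e^{\eta\theta_j}.\tag{3}$$
For (3), order the potential calls chronologically. Their contributions to the sum are martingale differences, so the cross terms vanish.

We also use the following observation. If $i$ is heavy at level $s$, then every other active arm $j$ is light, since $U_j\le U_{-i}\le e^{-s}U_i\le e^{-s}U_{-j}$. All active arms then retire. Consequently,

$$\text{if some arm is active at level }s,\text{ every arm retired earlier was light when it retired.}\tag{4}$$

**Lemma 9.** *For $u\ge1$, let $\mathcal G_u$ be the event that no arm $i$ is light at a level $s>8\max(u,L_i)$. Then $\Pr(\mathcal G_u^c)\le4e^{-u}$.*

*Proof.* Fix a level $s>8u$. If an arm $i$ with $8L_i<s$ is light at this level, then either $\sum_jU_j^s\ge e^{s/2}$, or $i$ is active and $U_i^s\le e^{-s/2}$. By (2) and Markov's inequality, the first event has probability at most $e^{-s/2}$. The second has probability at most
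$$e^{-s/2+\eta s}/p_i=p_ie^{-s/2+\eta s+2L_i}\le p_ie^{-s/8}.$$
The first event does not depend on $i$, so level $s$ contributes at most $2e^{-s/8}$ in total. Summing over levels above $8u$ gives at most $2\sum_{j\ge1}e^{-ju}\le4e^{-u}$. $\square$

**Lemma 10.** *Suppose $u\ge1$, $1-p_i\ge e^{-u}$, and $s\le32u$ is a level. Then*
$$\Pr\big(i\text{ is active at level }s,\ U_{-i}^s\le e^{-6u}\big)\le6e^{-u}.$$

*Proof.* Let $\mathcal E$ be the intersection of this event with $\mathcal G_u$. By Lem. 9, it suffices to show $\Pr(\mathcal E)\le2e^{-u}$. By (4), on $\mathcal E$ we have $t_j^s\le\max(32u,8L_j)$ for every $j$.

**Case 1:** Some $j\ne i$ has $L_j\le4u$. On $\mathcal E$ we have $t_j^s\le32u$ and $U_j^s\le e^{-6u}$. By (2),
$$\Pr(\mathcal E)\le e^{-6u+32\eta u+4u}\le e^{-u}.$$

**Case 2:** Every $j\ne i$ has $L_j>4u$. Let $X=\sum_{j\ne i}(U_j^s-p_j)\mathbf 1(t_j^s\le8L_j)$. By (3),
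$$\mathbb EX^2\le\sum_{j\ne i}p_j^{2-8\eta}\le\sum_{j\ne i}p_j^{7/4}\le e^{-3u}(1-p_i).$$
On $\mathcal E$ all the indicators equal one, so $X\le e^{-6u}-(1-p_i)\le-(1-p_i)/2$. Therefore
$$\Pr(\mathcal E)\le\frac{4e^{-3u}}{1-p_i}\le4e^{-2u}\le2e^{-u}.\qquad\square$$

**Lemma 11.** *With probability at least $1/2$, Calibrate returns $s_i\le100\ell_i$ for all $i$.*

*Proof.* Suppose $s_i>100\ell_i$. Since $100\ln2>64$, we have $s_i\ge128$, so arm $i$ was light or heavy when it retired. If it was light, then $\mathcal G_8$ fails, which has probability at most $4e^{-8}$.

Now fix a level $s\ge128$. If an arm $i$ with $100\ell_i<s$ is heavy there, then either $\sum_jU_j^s\ge e^{s/2}$, or $i$ is active and $U_{-i}^s\le e^{-s/2}$. Lem. 10 applies to the latter event with $u=s/12$, because $1-p_i\ge e^{-\ell_i}\ge e^{-u}$. There are at most $e^{s/100}$ such arms, since each has $p_i>e^{-s/100}$. Level $s$ thus contributes at most
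$$e^{-s/2}+6e^{s/100-s/12}\le7e^{-s/16}.$$
Summing over $s=128,256,\dots$ gives at most $14e^{-8}$. The total failure probability is at most $18e^{-8}<1/2$. $\square$

**Lemma 12.** *For every arm $i$, $\ \mathbb E[1/s_i]\le1/\bar s+40/\ell_i$.*

*Proof.* Write $\ell=\ell_i$. Since $s_i\ge1$, we may assume $\ell\ge12$. Let $s$ be the largest level that is at most $\ell/4$, so $1/s\le1/\bar s+8/\ell$. If $s_i<s$, then arm $i$ is active at level $s$ and is neither light nor heavy.

**Case 1:** $p_i=e^{-\ell}\le1/2$. Since $i$ is not light, either $U_{-i}^s\le e^{-\ell/2}$ or $U_i^s>e^{-3\ell/4}$. Lem. 10 with $u=\ell/12$, together with (2), gives $\Pr(s_i<s)\le6e^{-\ell/12}+e^{-\ell/4}$.

**Case 2:** $1-p_i=e^{-\ell}<1/2$. Since $i$ is not heavy, either $U_i^s\le e^{-\ell/2}$ or $U_{-i}^s>e^{-3\ell/4}$. By (2), $\Pr(s_i<s)\le2e^{-\ell/2+\eta\ell/4}+e^{-\ell/4}$.

In both cases $\Pr(s_i<s)\le7e^{-\ell/12}\le31/\ell$. The claim follows from $\mathbb E[1/s_i]\le1/s+\Pr(s_i<s)$. $\square$

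### B.3 Proof of Thm. 1

*Correctness.* Extend the blocks to an infinite i.i.d. sequence. By Lems. 8 and 11, each $\Psi_t$ is constant with probability at least $1/4$. The number $\tau$ of blocks used therefore satisfies $\mathbb E\tau\le4$.

Let $I\sim p$ be independent of the blocks. Applying Lem. 7 conditionally on the levels shows that $\Psi_1\circ\dots\circ\Psi_t(I)\sim p$ for every fixed $t$. On $\{\tau\le t\}$, this variable equals the output. Letting $t\to\infty$ shows that the output has law $p$.

*Sample complexity.* Since $s\le\bar s$ and $\lambda^2\le\kappa\bar s$, a call at level $s$ costs at most $(1+1/\eta)\kappa\bar s/s$ in conditional expectation. In one block, arm $i$ receives one call at each level $s\ge s_i$, and three further calls at level $s_i$. The reciprocals of these levels sum to at most $5/s_i$. By Lem. 12, the expected cost of arm $i$ in a block is at most
$$5(1+1/\eta)\Big(\kappa+\frac{40\kappa\bar s}{\ell_i}\Big).$$
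This is $O(\kappa+\lambda^2/\ell_i)$, because $\kappa\bar s\le\kappa+2\lambda^2$ and $\ell_i\ge\ln2$. Wald's identity multiplies the bound by $\mathbb E\tau\le4$. $\square$

## C Appendix for Sec. 4

**Lemma 13 (Change of measure; cf. Kaufmann et al., 2016, Lemma 1).** *Suppose an algorithm stops almost surely under $\nu$ and $\nu'$, and every $\mathrm{KL}(\nu_i,\nu_i')$ is finite. For every event $\mathcal E$ determined by its output,*
$$\sum_i\mathbb E_\nu[N_i]\,\mathrm{KL}(\nu_i,\nu_i')\ge\Pr\nolimits_\nu(\mathcal E)\ln\frac1{\Pr_{\nu'}(\mathcal E)}-\ln2 .$$

*Proof.* By the chain rule, the left side bounds the relative entropy between the two laws of the transcript up to any fixed round $t$. Apply data processing to the event that the algorithm has stopped by round $t$ and $\mathcal E$ holds. Let $t\to\infty$, using lower semicontinuity of the binary relative entropy $\mathrm{kl}$. Finally, $\mathrm{kl}(a,a')\ge a\ln(1/a')-\ln2$. $\square$

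### C.1 Proof of Thm. 2

Let $\mathcal E$ be the more likely of the events "the output is $i$" and "the output is not $i$". Its probability is at least $1/2$, and its odds are at most $e^{\ell_i}$. Form $\nu'$ by moving $\mu_i$ a distance $5\ell_i/\lambda$ in the direction that makes $\mathcal E$ less likely. This multiplies the odds by $e^{-5\ell_i}$, so $\Pr_{\nu'}(\mathcal E)\le e^{-4\ell_i}$. Whenever this alternative lies in the model, Lem. 13 gives
$$\mathbb E[N_i]\,\mathrm{KL}(\nu_i,\nu_i')\ge2\ell_i-\ln2\ge\ell_i.\tag{5}$$

**(a)** Here $\mathrm{KL}(\nu_i,\nu_i')=25\ell_i^2/(2\lambda^2)$, so $\mathbb E[N_i]\ge\lambda^2/(13\ell_i)$.

Next, the probability of outputting a given arm $j$ without ever pulling arm $i$ does not depend on $\mu_i$. By exactness it is at most $\inf_{\mu_i\in\mathbb R}p_j=0$. Hence $N_i\ge1$ almost surely.

**(b)** Every $p_j$ is at least $e^{-\lambda/2}/n$, so $\ell_i\le\lambda$ and $\kappa\le2\lambda^2/\ell_i$. It thus suffices to show $\mathbb E[N_i]=\Omega(\lambda^2/\ell_i)$. We use Bernoulli alternatives with $\mu_i'\in[1/8,7/8]$, for which
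$$\mathrm{KL}(\nu_i,\nu_i')\le\frac{(\mu_i-\mu_i')^2}{\mu_i'(1-\mu_i')}\le10(\mu_i-\mu_i')^2 .$$

If $\ell_i\le\lambda/40$, the alternative in (5) lies in this range, and we obtain $\mathbb E[N_i]\ge\lambda^2/(250\ell_i)$.

If $\ell_i>\lambda/40$, move $\mu_i$ instead to $7/8$ or $1/8$, whichever makes $\mathcal E$ less likely. Then $\Pr_{\nu'}(\mathcal E)\le ne^{-\lambda/8}$ and $\mathrm{KL}(\nu_i,\nu_i')\le4$. Lem. 13 gives
$$4\,\mathbb E[N_i]\ge\frac\lambda{16}-\frac{\ln n}2-\ln2\ge\frac\lambda{32}.$$
Thus $\mathbb E[N_i]\ge\lambda/128\ge\lambda^2/(5120\,\ell_i)$. $\square$

## D Appendix for Sec. 5

### D.1 Proof of Thm. 3

Assume the lower limit is finite. Pass to a sequence of values of $\lambda$ that attains it and along which $\mathbb E_\nu[N_i]/\lambda\to x_i$ for every $i$.

Fix $z$, and fix an instance $\nu'$ for which all the divergences are finite. Its target distribution satisfies $\ln(1/p'_{z^*})\ge\lambda\langle\mu',f_z-f_{z^*}\rangle$, while $p_{z^*}\to1$ under $\nu$. Apply Lem. 13 to the event that the output is $z^*$, divide by $\lambda$, and take the limit. This gives (1) for $x$.

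For any $\delta>0$, the vector $x+\delta\mathbf 1$ is positive and also satisfies (1) when some divergence is infinite. It is therefore feasible. Letting $\delta\to0$ gives $\|x\|_1\ge T^*(\nu)$. $\square$

### D.2 Subroutines used in Test-and-Correct

**The base sampler.** Let $R=1+\max_z\|f_z\|_1$. To pull a virtual arm $z$, pull every real arm once, obtaining a vector $X$.

- For bounded rewards, return $(\langle X,f_z\rangle+R)/(2R)$, and use inverse temperature $2R\lambda$.
- For Gaussian rewards, return $\langle X,f_z\rangle/R$ plus independent $\mathcal N(0,1-\|f_z\|_2^2/R^2)$ noise, and use inverse temperature $R\lambda$.

By Thm. 1, Algorithm 2 on these virtual arms is exact for any prior weights, and costs $O(\lambda^2)$ on every instance.

Suppose $z^*$ is unique, and let $\Delta=\min_{z\ne z^*}\langle\mu,f_{z^*}-f_z\rangle$. With prior weights in $[\varepsilon,1]$, the outcomes other than $z^*$ have total probability at most
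$$k|\mathcal Z|e^{-\lambda\Delta}.\tag{6}$$
For large $\lambda$, every virtual arm then has $\ell_z\ge\lambda\Delta/2$, so the base sampler costs $O(\lambda)$.

**The statistics.** Define
$$\psi_i(u,x)=\sup_\rho\big\{u\,\mathrm{mean}(\rho)-x\,\mathrm{KL}(\nu_i,\rho)\big\},$$
where $\rho$ ranges over the reward distributions of the model.

**Lemma 14.** *Let $u\in\mathbb R$ and $x>0$.*

*(i) Every $(u,x)$-statistic $g$ satisfies $\mathbb E_\rho[e^{-g/x}]\le e^{-u\,\mathrm{mean}(\rho)/x}$ for every $\rho$ in the model.*

*(ii) The infimum of $\mathbb E_{\nu_i}[g]$ over $(u,x)$-statistics is at most $\psi_i(u,x)$.*

*Proof.* For Gaussian rewards, (i) holds with equality, and both sides of (ii) equal $u\mu_i+u^2/(2x)$.

For bounded rewards, the inequality $y\le e^{y-1}$ gives (i):
$$\mathbb E_\rho[e^{-g/x}]=e^{1-\gamma/x}\,\frac{\gamma-u\,\mathrm{mean}(\rho)}x\le e^{-u\,\mathrm{mean}(\rho)/x}.$$

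For (ii), let $X\sim\nu_i$ and $\phi(\gamma)=\mathbb E[x/(\gamma-uX)]$. This function is continuous and decreasing on $(u_+,\infty)$, and it tends to zero. Let $\gamma^*=\inf\{\gamma>u_+:\phi(\gamma)\le1\}$. By monotone convergence $\phi(\gamma^*)\le1$, with equality if $\gamma^*>u_+$.

Consider the measure $\frac{x}{\gamma^*-uy}\,\nu_i(dy)$. If its mass is below one, then $\gamma^*=u_+$ and $u\ne0$. In that case put the missing mass on the endpoint $y_0\in\{0,1\}$ with $uy_0=\gamma^*$. The distribution $\nu_i$ has no atom there, since $\phi(\gamma^*)$ is finite. In either case we obtain a distribution $\rho$ on $[0,1]$ with
$$\gamma^*-u\,\mathrm{mean}(\rho)=x,\qquad\mathrm{KL}(\nu_i,\rho)=\mathbb E\ln\frac{\gamma^*-uX}x .$$
Hence $\psi_i(u,x)\ge\gamma^*-x-x\,\mathbb E\ln\frac{\gamma^*-uX}x$. By monotone convergence, the right side is the limit of $\mathbb E_{\nu_i}[g]$ as $\gamma\downarrow\gamma^*$. $\square$

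**Subtracting coins.** We use the following theorem of Huber (2016). Given $K>1$ and $\delta\in(0,1)$, there is a procedure that, for every unknown $q$ with $Kq\le1-\delta$, simulates a $Kq$-coin using $O(K/\delta)$ expected flips of a $q$-coin. The next lemma combines it with standard factory constructions.

**Lemma 15.** *Given an $\alpha$-coin and a $\beta$-coin with $\beta>0$ and $\alpha\le(1-\varepsilon)\beta$, one can simulate a $(\beta-\alpha)$-coin using $O(1/\varepsilon)$ expected flips. The constant is universal.*

*Proof.* Repeatedly flip one of the two coins, chosen uniformly, until a head appears. The head comes from the $\alpha$-coin with probability $q=\alpha/(\alpha+\beta)$. This simulates a $q$-coin with at most $2/\beta$ expected flips.

Since $2q\le1-\varepsilon/2$, Huber's theorem gives a $2q$-coin at cost $O(1/(\varepsilon\beta))$. Choose $j\ge1$ with probability $2^{-j}$, and flip $j$ such coins. They all land heads with probability $\sum_{j\ge1}q^j=\alpha/\beta$. So an $(\alpha/\beta)$-coin also costs $O(1/(\varepsilon\beta))$.

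Now flip the $\beta$-coin. On tails, output tails. On heads, flip the $(\alpha/\beta)$-coin and output the opposite of its result. The probability of heads is $\beta-\alpha$, and the expected cost is $1+\beta\cdot O(1/(\varepsilon\beta))$. $\square$

### D.3 Proof of Thm. 4

*Correctness.* Fix any instance, and condition on the certificate chosen in Step 1. Let $n_i=\lceil\lambda x_i\rceil$. Since $\lambda x_i/n_i\le1$, Jensen's inequality and Lem. 14(i) give
$$\mathbb E\,e^{-\lambda\bar g_{z,i}}=\big(\mathbb E\,e^{-\lambda g_{z,i}/n_i}\big)^{n_i}\le\big(\mathbb E\,e^{-g_{z,i}/x_i}\big)^{\lambda x_i}\le e^{-\lambda\mu_i(f_{z,i}-f_{b,i})}.$$
By independence and Markov's inequality, for every $z\ne b$,
$$\alpha\le\Pr(G_z\le-\varepsilon)\le e^{-\lambda\varepsilon}e^{-\lambda\langle\mu,f_z-f_b\rangle}.$$
We also have $\alpha\le1-3\varepsilon$. Therefore
$$\frac\alpha{p_b}=\sum_z\alpha\,e^{\lambda\langle\mu,f_z-f_b\rangle}\le1-3\varepsilon+|\mathcal Z|e^{-\lambda\varepsilon}\le1-2\varepsilon,\tag{7}$$
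and so $\alpha\le(1-\varepsilon)\beta$.

A run of the test is an $\alpha$-coin. A $\beta$-coin is obtained by checking whether the base sampler, with unit prior weights, returns $b$, and then keeping a success with probability $1-\varepsilon$. By Lem. 15, both coins in Step 4 can be simulated. Their biases sum to $1-\alpha\ge3\varepsilon$, so Step 4 ends after $O(k)$ expected flips.

In Step 3, each $z\ne b$ is drawn with probability $p_z/(1-\beta)$. The algorithm thus outputs $z\ne b$ with probability
$$(1-\alpha)\cdot\frac{p_z}{1-\beta}\cdot\frac{1-\beta}{1-\alpha}=p_z .$$
It stops almost surely, so the remaining probability $p_b$ falls on $b$.

*Existence of a cheap certificate.* Now suppose $z^*$ is unique. For $z\ne z^*$, let
$$Q_z(x)=\sum_i\psi_i(f_{z,i}-f_{z^*,i},x_i).$$
Each $Q_z$ is convex, and $x$ is feasible exactly when all $Q_z(x)\le0$. In both models the relative entropy is at least half the squared difference of means, by Pinsker's inequality in the bounded case. Hence $\psi_i(u,x)\le u\mu_i+u^2/(2x)$. It follows that $Q_z(tx)<0$ for any positive $x$ and all sufficiently large $t$. In particular, $T^*(\nu)$ is finite. By convexity, if $x$ is feasible then $Q_z(tx)<0$ for every $t>1$.

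Fix $\delta>0$. We can thus choose $x$ with $\|x\|_1\le T^*(\nu)+\delta$ and all $Q_z(x)<0$. By Lem. 14(ii), there is a certificate with outcome $z^*$, allocation $x$ and strictly negative drifts. Drifts are continuous in the parameters $x_i>0$ and $\gamma>u_+$. So for all large $\lambda$, some grid certificate has $\|x\|_1\le T^*(\nu)+2\delta$ and all drifts at most $-4\varepsilon$.

*The chosen certificate.* There are $k^{O(1)}$ grid certificates. Each of their statistics has variance $k^{O(1)}$: the variance is $u^2$ for Gaussian rewards, and the range has length at most $k\ln(1+k|u|)$ for bounded rewards.

Let $\mathcal H$ be the event that all drift estimates in Step 1 are accurate to within $\varepsilon$. Chebyshev's inequality and a union bound give $\Pr(\mathcal H^c)\le k^{O(1)}/\sqrt\lambda$.

For large $\lambda$, on $\mathcal H$ the chosen certificate has $\|x\|_1\le T^*(\nu)+2\delta$ and all true drifts at most $-2\varepsilon$. Its test pulls each arm at least $\lambda/k$ times. A second application of Chebyshev's inequality gives
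$$\alpha\ge1-3\varepsilon-k^{O(1)}/\lambda\ge1-4\varepsilon .$$
By (7), $p_b\ge\alpha>1/2$, so $b=z^*$.

*Sample complexity.* Step 1 costs $O(\sqrt\lambda)$. Any test costs $O(k\lambda)$, and a call to the base sampler costs $O(\lambda)$. Step 4 makes $O(k^2)$ such calls in expectation, so it costs $O(k^3\lambda)$ by Wald's identity. The event $\mathcal H^c$ therefore contributes $k^{O(1)}\sqrt\lambda=o(\lambda)$.

On $\mathcal H$, the three remaining steps contribute as follows.

- Step 2 costs at most $(T^*(\nu)+2\delta)\lambda+n$.
- Step 3 is reached with probability at most $4\varepsilon$, and contributes $O(\lambda/k)=o(\lambda)$.
- Step 4 is reached with probability at most (6), and contributes $o(1)$.

Thus $\limsup\mathbb E_\nu[N]/\lambda\le T^*(\nu)+2\delta$. Letting $\delta\to0$ and applying Thm. 3 completes the proof. $\square$

On an arbitrary instance, including one with ties, the same accounting with the $O(\lambda^2)$ bound for the base sampler gives cost $O(k^3\lambda^2)$.

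### D.4 Proof of Cor. 5

Under the Gibbs distribution on $\mathcal Z$, the coordinates $z_t$ are independent, and $z_t$ is a softmax draw from $\{t,\dots,n\}$. The unique best outcome is $z^*=(1,\dots,m)$. On every instance, the probability of $z^*$ equals the Plackett-Luce probability of the ranking $(1,\dots,m)$. The proof of Thm. 3 uses only this probability, so it gives the lower bound.

For the upper bound, proceed as follows.

1. Let $\hat\sigma$ be the empirical top-$m$ ranking after $\lceil\sqrt\lambda\rceil$ pulls per arm, and let $S_t=[n]\setminus\{\hat\sigma_1,\dots,\hat\sigma_{t-1}\}$.
2. Run Algorithm 3 on $\prod_tS_t$ with features $\sum_te_{z_t}$. This gives independent softmax draws $z_t\in S_t$.
3. If $z=\hat\sigma$, output it. Otherwise, keep the coordinates up to and including the first disagreement with $\hat\sigma$, and fill the remaining positions by running Algorithm 2 on the unused arms.

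Given $\hat\sigma$ and the preceding positions, each position is a softmax draw from the unused arms. The ranking is therefore exact.

The guess $\hat\sigma$ is wrong with probability $e^{-\Omega(\sqrt\lambda)}$, and the conditional expected cost is then $O(k^3\lambda^2)$. When the guess is right, Step 2 costs $(T_m^*(\nu)+o(1))\lambda$ by Thm. 4. In that case a disagreement has probability $e^{-\Omega(\lambda)}$, and completing the ranking costs $O(\lambda^2)$. The total is $(T_m^*(\nu)+o(1))\lambda$. $\square$
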